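\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb}

\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\rp}{rp}
\DeclareMathOperator{\cp}{cp}
\DeclareMathOperator{\first}{first}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tO}{\tilde{O}}

\title{Superfast Bruhat decomposition\\ of structured matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Superfast Bruhat decomposition of structured matrices}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Bruhat decomposition extends LU decomposition to matrices with vanishing leading minors, and records the ranks of all leading submatrices. The known quasi-linear elimination algorithms for general matrices of small displacement rank either require non-zero leading minors, or randomize the matrix and lose these ranks. In this paper, we remove this restriction. Consider an $n\times n$ matrix over any field, of displacement rank at most $\alpha$ with respect to shifts or symmetrized shifts with at most $\alpha$ chains, or diagonal matrices with multiplicities at most $\alpha$. Given its factored displacement, and the products of the matrix and its transpose with $O(\alpha)$ vectors, we compute its Bruhat decomposition deterministically in $\tO(\alpha^{\omega-1}n)$ field operations, with the triangular factors in compressed form. Up to logarithmic factors, this matches the standard bound for solving a single structured linear system. The result covers Toeplitz-like, Hankel-like, Toeplitz-plus-Hankel and block Toeplitz matrices, as well as Vandermonde-like and Cauchy-like matrices with distinct nodes. On $p\le n/\alpha$ bulk-synchronous processors, the explicit factors are obtained in a constant number of supersteps.
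\end{abstract}

\section{Introduction}

Every matrix $A$ over a field $K$ has a \emph{Bruhat decomposition}
\[
A=LDU,
\]
where $L$ is unit lower-triangular, $U$ is unit upper-triangular, and $D$ has at most one non-zero entry in each row and each column. The rank of any leading (upper-left) submatrix of $A$ equals the number of non-zero entries in the same part of $D$. The positions of these entries are therefore determined by $A$; they form its \emph{rank profile matrix}. When $A$ is square and no leading principal minor vanishes, $D$ is diagonal, and we have the ordinary LU decomposition.

Evtushevskaya-Konovalova and Tiskin \cite{ET} have shown that, for dense matrices, Bruhat decomposition can be computed at the parallel costs previously obtained for LU decomposition. We ask whether pivoting is equally cheap for structured matrices. A Toeplitz-like matrix is described by $O(n)$ parameters, and since 1980 it has been possible to perform block elimination on it in quasi-linear time, provided that no pivoting is needed \cite{Morf,BA}. Pivoting, however, destroys the structure. Take the Toeplitz matrix of even size with ones next to the main diagonal and zeros elsewhere. Bringing its pivots to the diagonal exchanges the columns in adjacent pairs, which raises the displacement rank from at most $2$ to $n-O(1)$.

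We show that the full Bruhat decomposition can nevertheless be found in quasi-linear time. We measure structure with respect to the following operators.

\begin{definition}\label{d-op}
A \emph{shift} is a partial map $\sigma$ from a finite set of integers to itself, such that $\sigma(i)>i$, and $\sigma(i)<\sigma(j)$ whenever $i<j$ are both in its domain. The maximal sequences $i,\sigma(i),\sigma^2(i),\dots$ are its \emph{chains}. Matrix $Z_\sigma$ takes unit vector number $i$ to unit vector number $\sigma(i)$, or to zero if $\sigma(i)$ is undefined. For $\sigma(i)=i+1$ we write $Z$.

An \emph{operator} $M$ is a matrix $Z_\sigma$, $Z_\sigma^\top$ or $Z_\sigma+Z_\sigma^\top$, or a diagonal matrix. Its \emph{width} $w(M)$ is the number of chains in the first three cases, and the largest multiplicity of a diagonal entry in the last one.
\end{definition}

The \emph{displacement} of $A$ with respect to operators $M,N$ is $MA-AN$. In the following examples, its rank and both widths are at most $\alpha$. The nodes $x_i,y_j$ are assumed to be distinct.
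\[
\begin{array}{l@{\qquad}c@{\qquad}c@{\qquad}c}
A & M & N & \alpha\\ \hline
\text{Toeplitz} & Z & Z & 2\\
\text{Hankel} & Z & Z^\top & 2\\
\text{Toeplitz-plus-Hankel} & Z+Z^\top & Z+Z^\top & 4\\
\text{block Toeplitz with $b\times b$ blocks} & Z^b & Z^b & 2b\\
\text{Vandermonde } (x_i^{j-1}) & \diag(x) & Z & 1\\
\text{Cauchy } (1/(x_i-y_j)) & \diag(x) & \diag(y) & 1
\end{array}
\]
The same operators with a larger $\alpha$ define \emph{Toeplitz-like} matrices, \emph{Hankel-like} matrices, and so on.

Throughout the paper, the cost of a computation is the number of exact operations in $K$, including tests for zero. We fix $\omega\in(2,3]$ such that $n\times n$ matrices over $K$ can be multiplied at cost $O(n^\omega)$. The notation $\tO$ hides factors polylogarithmic in the matrix size.

\begin{theorem}\label{t-main}
Let $1\le\alpha\le n$, and let $A$ be an $n\times n$ matrix over a field, possibly singular. Suppose that we are given operators $M,N$ of width at most $\alpha$ and $n\times\alpha$ matrices $F,G$ such that
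\[
MA-AN=FG^\top .
\]
Then a Bruhat decomposition $A=LDU$ can be computed deterministically by multiplying each of $A$, $A^\top$ by one block of $O(\alpha)$ vectors, and performing $\tO(\alpha^{\omega-1}n)$ further operations.

Matrix $D$ is returned as the list of its non-zero entries. Matrices $L,U$ are returned in a compressed form of size $O(\alpha n\log n)$. In this form, each of $L^{\pm1},U^{\pm1}$ can be multiplied by one vector at cost $\tO(\alpha n)$, and by $\alpha$ vectors at cost $\tO(\alpha^{\omega-1}n)$.
\end{theorem}

The two initial products are needed because the displacement may not determine $A$. They also cost $\tO(\alpha^{\omega-1}n)$ for all matrices in the table, and for Toeplitz-, Hankel-, Vandermonde- and Cauchy-like matrices given by their usual generators \cite{BJS,BJMS}.

The proof rests on the following observation. The \emph{order} in which elimination selects the pivot rows may be irregular. However, at every moment, the \emph{set} of rows selected so far consists of only $O(\alpha)$ segments of chains. A Schur complement depends only on the sets of pivot rows and columns, so it stays structured. We find these sets first, by a separate algorithm, and use them to split the matrix into two structured matrices of half the size. As consequences, we obtain all leading principal minors, the inertia of symmetric matrices over ordered fields, and a parallel algorithm for the explicit factors.

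\section{Existing work}

Bruhat decomposition of possibly singular matrices has been studied by Grigoriev \cite{Grigoriev}, Malaschonok \cite{Malaschonok} and Dumas et al.\ \cite{DPS}. The last two papers compute it at cost $O(n^\omega)$. The strip-recursive algorithm of \cite{ET} runs on $p$ processors in the bulk-synchronous parallel (BSP) model \cite{Valiant}. It has computation cost $O(n^3/p)$, communication cost $O(n^2/p^\gamma)$, and $O(p^\gamma)$ supersteps, where $1/2\le\gamma\le2/3$. All these algorithms treat the input as dense.

Displacement rank was introduced by Kailath et al.\ \cite{KKM}; see Pan \cite{Pan} for a general account. The quasi-linear, or \emph{superfast}, elimination of Morf \cite{Morf} and of Bitmead and Anderson \cite{BA} needs non-zero leading minors. Kaltofen \cite{Kaltofen} secures this condition, up to the rank, by random preconditioning. Bostan et al.\ \cite{BJS,BJMS} reduced the cost of the resulting solver to $\tO(\alpha^{\omega-1}n)$. Khichane and Neiger \cite{KN} obtain the same bound deterministically for linear systems and nullspaces, by using polynomial matrices. These solvers do not return the ranks of the leading submatrices of the input.

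Several special cases of elimination with vanishing minors are understood. For Hankel matrices, the problem is governed by the Euclidean algorithm, which has a superfast version \cite{BGY}. Heinig and Rost \cite{HR} and Pal and Kailath \cite{PK} treat Toeplitz and closely related matrices in quadratic time. For general Toeplitz-like matrices there are look-ahead algorithms \cite{SK}, whose cost grows with the gaps between non-zero minors. Cauchy-like structure survives pivoting, which gives algorithms of cost $O(\alpha n^2)$ \cite{GKO}; however, the transformation of a Toeplitz-like matrix into this form changes its leading ranks. The work closest to ours concerns striped Krylov matrices, whose rank profiles are revealed by Hermite--Pad\'e approximation \cite{BL94,BL00,JNSV}. We are not aware of an earlier subquadratic algorithm for the rank profile matrix of a general Toeplitz-like matrix, even for constant $\alpha$ and with randomization.

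We borrow several ideas from this literature. Conversion between displacement structures and compression of generators are standard \cite{Pan}. Our passage from a generator to an approximation problem (Lemma~\ref{l-space}) is close to the approach of \cite{KN}, and the recursion in Section~\ref{s-profile} follows \cite{BL94}. Lemma~\ref{l-boundary} is related to the description of Toeplitz kernels by shift chains in \cite{HR}. Elimination by halving one dimension goes back to Ibarra et al.\ \cite{IMH}. We shrink each half to its relevant rows in the manner of Eppstein's offline algorithm for spanning trees \cite{Eppstein}.

\section{Structured matrices}

\subsection{Rank profiles}

Rows and columns are indexed by finite sets of integers, possibly empty. A submatrix $B[X,Y]$ keeps its original indices, and $*$ stands for all indices. If $B_1,B_2$ have disjoint row sets and disjoint column sets, then $B_1\oplus B_2$ is their direct sum, indexed by the unions of these sets. The sets may interleave.

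\begin{definition}
The \emph{row profile} $\rp(B)$ is the set of indices of those rows of $B$ that are not linear combinations of earlier rows. The \emph{column profile} is $\cp(B)=\rp(B^\top)$. For a space $V$ of vectors, $\first(V)$ is the set of positions that occur as the first non-zero position of a vector in $V$.
\end{definition}

We will use the following elementary facts. We have $|\first(V)|=\dim V$. If $V$ is the column space of $B$, then $\rp(B)=\first(V)$. Submatrix $B[\rp(B),\cp(B)]$ is non-singular. Multiplication by a unit lower-triangular matrix on the left, or by a unit upper-triangular matrix on the right, preserves the ranks of all leading submatrices, and hence their profiles.

\subsection{Operators and boundaries}

Each structured matrix $B$ comes with a row operator $M$ and a column operator $N$. We write $d(B)=\rk(MB-BN)$. The operators of $B^\top$ are $N^\top,M^\top$; those of $B^{-1}$ are $N,M$; those of $B[X,Y]$ are the \emph{restrictions} $M[X,X]$, $N[Y,Y]$. We only add matrices with the same operators, and only multiply matrices whose inner operators agree.

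\begin{definition}
Let $X$ be a set of indices of an operator built from a shift $\sigma$. Its \emph{boundary} $\partial X$ is the number of pairs $\{i,\sigma(i)\}$ with exactly one element in $X$. For a diagonal operator, $\partial X=0$.
\end{definition}

The boundaries of $X\cap Y$ and $X\setminus Y$ are at most $\partial X+\partial Y$. The restriction $M[X,X]$ is an operator of width at most $w(M)+\partial X$. Passing to this restriction does not increase the boundary of a subset of $X$.

If $B_1$ has operators $M,N$ and $B_2$ has operators $N,N'$, then
\begin{equation}\label{e-prod}
MB_1B_2-B_1B_2N'=(MB_1-B_1N)B_2+B_1(NB_2-B_2N').
\end{equation}
We also have $NB^{-1}-B^{-1}M=-B^{-1}(MB-BN)B^{-1}$. A submatrix is a product with selection matrices of the form $\Id[X,*]$, $\Id[*,X]$, and the displacement of each of these has at most $\partial X$ non-zero entries. Hence
\begin{equation}\label{e-rules}
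\begin{gathered}
d(B_1+B_2)\le d(B_1)+d(B_2),\qquad d(B_1B_2)\le d(B_1)+d(B_2),\\
d(B^{-1})=d(B),\qquad d(B[X,Y])\le d(B)+\partial X+\partial Y.
\end{gathered}
\end{equation}

The next lemma converts any operator into $Z$, up to a term of small rank. Recall that, over any field, multiplication, division, multipoint evaluation and interpolation of polynomials of degree $k$ cost $\tO(k)$, and a product of $r\times r$ polynomial matrices of degree below $k$ costs $\tO(r^\omega k)$ \cite{CK,Pan}.

\begin{lemma}\label{l-convert}
To each operator $M$ of size $k$ and width $w$ we can assign a non-singular matrix $T_M$, such that
\[
\Delta_M=T_M^{-1}ZT_M-M
\]
has rank at most $2w$. Matrices $T_M^{\pm1}$ and their transposes can be multiplied by a vector at cost $\tO(k)$. A factorization of $\Delta_M$ with inner dimension $2w$ can be found at cost $\tO(wk)$. If $M$ is a restriction of $Z$, then $T_M=\Id$.
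\end{lemma}

\begin{proof}
For $M=Z_\sigma$, let $T_M$ be the permutation that lists the chains one after another, in the order of their smallest elements. Then $T_MMT_M^{-1}$ is $Z$ with $w-1$ entries erased. For a restriction of $Z$, this permutation is the identity. For $M=Z_\sigma^\top$, use the reverse of the same list.

For a diagonal $M$, split the indices into $w$ groups, each with distinct diagonal entries. Let $T_M$ perform interpolation at these entries within each group, and list the coefficients group by group. Then $T_MMT_M^{-1}$ is block-diagonal with companion blocks, so it differs from $Z$ in at most $w$ columns.

For $M=Z_\sigma+Z_\sigma^\top$, the first permutation above turns $M$ into $Z+Z^\top$ with $2(w-1)$ entries erased. Define polynomials $u_{-1}=0$, $u_0=1$, $u_{i+1}=xu_i-u_{i-1}$. Matrix $Z+Z^\top$ represents multiplication by $x$ modulo $u_k$ in the basis $u_0,\dots,u_{k-1}$. In the monomial basis it becomes a companion matrix, which differs from $Z$ in at most one column. Let $T_M$ be the permutation followed by this change of basis. Since
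\[
(z-z^{-1})\,u_i(z+z^{-1})=z^{i+1}-z^{-i-1},
\]
the change of basis reduces, in both directions, to passing between a polynomial $f(x)$ and the symmetric Laurent polynomial $f(z+z^{-1})$. Write $f=f_0+x^jf_1$ with $\deg f_0<j=\lfloor k/2\rfloor$. The substitution is computed by recursion on $f_0,f_1$. To invert it, expand $f(z+z^{-1})/(z+z^{-1})^j$ in descending powers of $z$. The terms with non-negative exponents are those of $f_1(z+z^{-1})$, and determine it by symmetry. This also gives $f_0(z+z^{-1})$, and we recurse on both. Each direction costs $\tO(k)$.

All these algorithms are linear in the input vector, so the transposed maps have the same asymptotic cost, by the transposition principle \cite{BLS}. In every case, $\Delta_M$ is factored by applying the above maps to $O(w)$ explicitly known vectors.
\qed
\end{proof}

\subsection{Structured matrix arithmetic}

A \emph{generator of length $r$} of a matrix $B$ is a pair $F,G$ of matrices with $r$ columns, such that $B-ZBZ^\top=FG^\top$. It determines the matrix:
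\begin{equation}\label{e-gen}
\textstyle B=\sum_{i\ge0}Z^iFG^\top(Z^\top)^i .
\end{equation}
Let $r$ and both dimensions of $B$ be $O(k)$. Given a generator, $B$ and $B^\top$ can be multiplied by one vector at cost $\tO(rk)$. By Bostan et al.\ \cite{BJS,BJMS}, they can be multiplied by $r$ vectors at cost $\tO(r^{\omega-1}k)$, deterministically and over any field. Gaussian elimination on $F$ and $G$ reduces the length to $\rk(FG^\top)$ at cost $O(r^{\omega-1}k)$.

\begin{definition}
An \emph{encoding} of a matrix $B$ with operators $M,N$ consists of these operators and a generator of $\hat B=T_MBT_N^{-1}$. Its \emph{length} is that of the generator.
\end{definition}

\begin{lemma}\label{l-arith}
Let $k\ge\alpha$. Consider matrices of dimensions $O(k)$, with operators of width $O(\alpha)$.
\begin{enumerate}
\item[(a)] Given a factorization of the displacement of $B$ with inner dimension $O(\alpha)$, an encoding of length $O(\alpha)$ can be obtained by multiplying $B$ and $B^\top$ by a block of $O(\alpha)$ vectors each, at an additional cost of $\tO(\alpha k)$.
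\item[(b)] Given an encoding of length $O(\alpha)$, we can multiply $B$ or $B^\top$ by one vector at cost $\tO(\alpha k)$. At cost $\tO(\alpha^{\omega-1}k)$, we can multiply them by $O(\alpha)$ vectors, factor the displacement with inner dimension $O(\alpha)$, and \emph{compress} the encoding to length at most $d(B)+2w(M)+2w(N)+1$.
\item[(c)] Each of the following takes encodings of length $O(\alpha)$ to an encoding of length $O(\alpha)$ at cost $\tO(\alpha^{\omega-1}k)$: transposition, addition, multiplication, extracting a submatrix on index sets of boundary $O(\alpha)$, and padding such a submatrix with zeros.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $e,e'$ be the first and the last unit vectors. Since $ZZ^\top=\Id-ee^\top$ and $Z^\top Z=\Id-e'e'^\top$, we have
\begin{align*}
\hat B-Z\hat BZ^\top&=\hat Bee^\top-(Z\hat B-\hat BZ)Z^\top,\\
Z\hat B-\hat BZ&=Z\hat Be'e'^\top-(\hat B-Z\hat BZ^\top)Z.
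\end{align*}
By the definition of $\Delta_M,\Delta_N$,
\[
Z\hat B-\hat BZ=T_M\bigl(MB-BN+\Delta_MB-B\Delta_N\bigr)T_N^{-1}.
\]
The first and the third identities, with Lemma~\ref{l-convert}, give (a) and the length bound in (b). The products in (b) are computed from $B=T_M^{-1}\hat BT_N$. The second and the third identities then give the factored displacement.

By (a), to prove (c) it suffices to factor the displacement of the result, and to multiply the result and its transpose by $O(\alpha)$ vectors. For transposes and sums, this follows from (b). For products, we also use (\ref{e-prod}). Extraction and padding are products with selection matrices, which are encoded by (a).
\qed
\end{proof}

Each operation in (c) may increase the length by a constant factor. Over a recursion of logarithmic depth, this would be too much. We will therefore need a bound on $d(B)$ that does not depend on how $B$ was computed.

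\section{Row profile algorithm}\label{s-profile}

In this section, we compute the row profile of a matrix given by a generator. We identify a vector $(y_1,\dots,y_m)$ with the polynomial $\sum_iy_iz^{i-1}$ modulo $z^m$, so that $Z$ is multiplication by $z$. The \emph{order} of a non-zero polynomial is its lowest exponent. Thus, we need the set of orders of the non-zero elements of the column space.

\subsection{Polynomial matrices}

For $s\in\mathbb Z^r$, the \emph{$s$-degree} of a vector $a\in K[z]^r$ is $\max_j(\deg a_j+s_j)$. An \emph{approximant} of $h\in K[z]^r$ modulo $z^m$ is a row vector $a\in K[z]^r$ with $\sum_ja_jh_j\equiv0\pmod{z^m}$. We use two known deterministic algorithms, both valid over any field.

\begin{lemma}[Jeannerod et al.\ \cite{JNSV,JNV}]\label{l-popov}
Given $h$, $m$ and $s$, the basis of the module of approximants in $s$-Popov form can be computed at cost $\tO(r^{\omega-1}(m+r))$. It consists of the rows of an $r\times r$ polynomial matrix $P$, whose column degrees $\delta_1,\dots,\delta_r$ have sum at most $m$. For every row vector $\lambda\in K[z]^r$, the $s$-degree of $\lambda P$ is $\max_j(\deg\lambda_j+s_j+\delta_j)$.
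\end{lemma}

In particular, for $s=0$, row $j$ of $P$ has degree $\delta_j$, and the leading coefficient vectors of the rows are linearly independent.

\begin{lemma}[Zhou et al.\ \cite{ZLS}]\label{l-kernel}
Let an $(r+1)\times r$ polynomial matrix have rank $r$, and let $r$ and the sum of the degrees of its non-zero rows be $O(k)$. A vector generating its left kernel over $K[z]$ can be computed at cost $\tO(r^{\omega-1}k)$.
\end{lemma}

For $h\in K[z]^r$ and $t\in\mathbb Z^r$, define the vector space
\[
\textstyle V(h,t,m)=\bigl\{\sum_jc_jh_j\bmod z^m:\ c_j\in K[z],\ \deg c_j<t_j\bigr\}.
\]
Here $c_j=0$ when $t_j\le0$.

\begin{lemma}\label{l-space}
Let an $m\times n$ matrix $B$ be given by a generator of length $r$, where $m,n,r=O(k)$. At cost $\tO(r^{\omega-1}k)$, we can find $h\in K[z]^r$ and $t\in\mathbb Z^r$ such that the column space of $B$ is $V(h,t,m)$.
\end{lemma}

\begin{proof}
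Let $F,G$ be the generator. Let $f=(f_1,\dots,f_r)$ and $g=(g_1,\dots,g_r)$ be the columns of $F$ and $G$, viewed as polynomials. By (\ref{e-gen}),
\[
\textstyle Bx=fv\bmod z^m,\qquad\text{where } v=\sum_{i\ge0}v_iz^i,\quad v_i=G^\top(Z^\top)^ix\in K^r .
\]
We describe the series $v$ that arise in this way. Any series $v$ with coefficients in $K^r$ defines a linear functional $a\mapsto\sum_ia_iv_i$ on polynomial row vectors $a=\sum_ia_iz^i$, and is determined by this functional. For the series above, the value of the functional is $x^\top\sum_iZ^iGa_i^\top$, and the last sum is the coefficient vector of $ag^\top\bmod z^n$. As $x$ varies, we therefore obtain exactly those functionals that vanish on the approximants of $g$ modulo $z^n$.

Let $P$ be the basis of these approximants from Lemma~\ref{l-popov} with $s=0$, and put $t_j=\delta_j$. Let $Q=\diag(z^{t_1},\dots,z^{t_r})P(1/z)$. This is a polynomial matrix, and $Q(0)$ is non-singular. The approximants are spanned over $K$ by the vectors $z^lP[j,*]$ with $l\ge0$. The value of the functional on such a vector is the coefficient of $z^{t_j+l}$ in entry $j$ of $Qv$. Hence $v$ arises from some $x$ if and only if $Qv$ is a polynomial vector $c$ with $\deg c_j<t_j$ for all $j$. Since $Q$ is invertible over power series, the column space is $V(h,t,m)$ with $h=fQ^{-1}\bmod z^m$.

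To compute $h$, append the row $f$ to $Q$. The row degrees have sum at most $m+n$. Lemma~\ref{l-kernel} gives a generator $(u,-q)$ of the left kernel, where $q$ is a scalar polynomial and $uQ=qf$. If $q(0)=0$, then $u(0)=0$, and we could divide the generator by $z$, which is impossible. Thus $h=u/q\bmod z^m$, which takes $\tO(rk)$ further operations.
\qed
\end{proof}

\subsection{Recursive scheme}

The algorithm takes $h,t,m$, and returns the set of orders occurring in $V(h,t,m)$.

\paragraph{1. Removal of redundant polynomials}
Discard every $h_j$ with $t_j\le0$, and sort the others by decreasing $t_j$. Then discard every $h_j$ that is, modulo $z^m$, a linear combination over $K$ of its predecessors. The predecessors allow multipliers of at least the same degree, so the space does not change. At most $m$ polynomials remain. If none remains, return the empty set. Otherwise, if $m=1$, return $\{0\}$.

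\paragraph{2. Low orders}
Let $m_1=\lfloor m/2\rfloor$ and $m_2=m-m_1$. The orders below $m_1$ are those of $V(h,t,m_1)$. They are found by a recursive call.

\paragraph{3. Update}
Compute the basis $P$ of approximants of $h$ modulo $z^{m_1}$, with $s=-t$. Regarding $h$ as a column, put
\[
h'=z^{-m_1}Ph\bmod z^{m_2},\qquad t'_j=t_j-\delta_j .
\]
A sum $\sum_jc_jh_j$ is divisible by $z^{m_1}$ if and only if $c=\lambda P$ for some $\lambda$. The conditions $\deg c_j<t_j$ say that the $s$-degree of $c$ is negative. By Lemma~\ref{l-popov}, they are equivalent to the conditions $\deg\lambda_j<t'_j$. Hence the elements of $V(h,t,m)$ divisible by $z^{m_1}$ form the space $z^{m_1}V(h',t',m_2)$.

\paragraph{4. High orders}
Find the orders of $V(h',t',m_2)$ by a recursive call, and add $m_1$ to each. Return them together with the low orders.

\subsection{Cost analysis}

\begin{lemma}\label{l-profile}
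Let a matrix of dimensions $O(k)$ be given by a generator of length $r=O(k)$. Its row profile can be computed at cost $\tO(r^{\omega-1}k)$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{l-space}, followed by the recursive scheme. Step 1 finds the row profile of a dense matrix of coefficients \cite{IMH,DPS}. At the root, it costs $O(r^{\omega-1}k)$. Any other call with parameter $m$ receives at most $\min(r,2m+1)$ polynomials, so there it costs $O(r^{\omega-1}m)$.

Suppose that $\rho\le\min(r,m)$ polynomials remain. Matrix $P$ costs $\tO(\rho^{\omega-1}m)$. To compute $Ph\bmod z^m$, let $\ell=\lceil m/\rho\rceil$. Cut column $j$ of $P$ into $\lfloor\delta_j/\ell\rfloor+1$ columns of degree below $\ell$, and replace $h_j$ by the corresponding polynomials $z^{i\ell}h_j\bmod z^m$. This gives at most $2\rho$ columns in total. Cut each of the new polynomials into $\rho$ pieces of degree below $\ell$. We are left with a product of a $\rho\times2\rho$ matrix by a $2\rho\times\rho$ matrix, both of degree below $\ell$. It costs $\tO(\rho^\omega\ell)=\tO(\rho^{\omega-1}m)$.

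There are $O(\log k)$ recursion levels, and the parameters $m$ on each level have sum $O(k)$.
\qed
\end{proof}

\section{Strip-halving algorithm}

In this section, $A$ is an $m\times n$ matrix with operators $M,N$. We assume that $d(A),w(M),w(N)\le\alpha$, and that $A$ is given by an encoding of length $O(\alpha)$. Let $k=\max(m,n,\alpha)$. The algorithm divides the columns into vertical strips. Within each strip, it keeps only the rows whose pivots lie in that strip.

\subsection{Strips and their structure}

For $0\le a\le b\le n$, define
\begin{gather*}
C_{ab}=\{a+1,\dots,b\},\qquad I_b=\rp(A[*,C_{0b}]),\qquad I_{ab}=I_b\setminus I_a,\\
J_{ab}=\cp(A)\cap C_{ab},\qquad J_b=J_{0b}.
\end{gather*}
We have $I_a\subseteq I_b$. Since $J_b=\cp(A[*,C_{0b}])$, matrix $A[I_b,J_b]$ is non-singular. The \emph{strip} $A_{ab}$ is the Schur complement
\begin{equation}\label{e-strip}
A_{ab}=A[I_{ab},C_{ab}]-A[I_{ab},J_a]\,A[I_a,J_a]^{-1}A[I_a,C_{ab}].
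\end{equation}

\begin{lemma}\label{l-boundary}
We have $\partial I_b\le5\alpha$ for every $b$, and $\partial\cp(A)\le5\alpha$.
\end{lemma}

\begin{proof}
Let $V$ be the column space of $A[*,C_{0b}]$, so that $I_b=\first(V)$. Let $x$ range over the vectors supported in $C_{0b}$. Each chain of $N$ leaves $C_{0b}$ at most once. Hence the vectors $Nx$ are supported in $C_{0b}$ and a fixed set of at most $\alpha$ further positions; for a diagonal $N$, no further positions are needed. Since $MAx=ANx+(MA-AN)x$, it follows that
\[
\dim(V+MV)\le\dim V+2\alpha .
\]
Therefore, $\first(V+MV)$ contains $I_b$ and at most $2\alpha$ other indices.

If $M$ is diagonal, then $\partial I_b=0$. Otherwise, let $\tau=\sigma$ for $M=Z_\sigma$, and let $\tau=\sigma^{-1}$ for $M=Z_\sigma^\top$ or $M=Z_\sigma+Z_\sigma^\top$. Suppose that the first non-zero position of a vector $v$ is $i$, and that $\tau(i)$ is defined. Then the first non-zero position of $Mv$ is $\tau(i)$. Indeed, $\tau$ preserves order; and in the case $M=Z_\sigma+Z_\sigma^\top$, the term $Z_\sigma v$ is supported at positions greater than $i$, while $\tau(i)<i$.

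Consequently, there are at most $2\alpha$ indices $i\in I_b$ for which $\tau(i)$ is defined and lies outside $I_b$. In other words, if we walk along all the chains in the direction of $\tau$, we leave $I_b$ at most $2\alpha$ times. On each chain, entries and exits alternate, so we enter $I_b$ at most $3\alpha$ times. Thus $\partial I_b\le5\alpha$.

The same argument, applied to all columns of $A^\top$, bounds $\partial\cp(A)$.
\qed
\end{proof}

\begin{lemma}\label{l-step}
Let $B$ be any matrix, $C_1$ an initial segment of its columns, and $C_2$ the set of the remaining columns. Let $X_1$ and $Y_1$ be the row and column profiles of $B[*,C_1]$, and let $X_2$ be the set of the remaining rows. Put
\begin{gather*}
R=B[X_1,Y_1]^{-1},\qquad \Lambda=B[X_2,Y_1]\,R,\qquad \Gamma=R\,B[X_1,C_2],\\
B'=B[X_2,C_2]-\Lambda\,B[X_1,C_2].
\end{gather*}
Pad $\Lambda$ and $\Gamma$ with zeros to square matrices, indexed by all rows and by all columns of $B$, respectively. Then $\Lambda$ is strictly lower-triangular, $\Gamma$ is strictly upper-triangular, $\Lambda^2=0$, $\Gamma^2=0$, and
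\begin{equation}\label{e-step}
B=(\Id+\Lambda)\,\bigl(B[X_1,C_1]\oplus B'\bigr)\,(\Id+\Gamma).
\end{equation}
\end{lemma}

\begin{proof}
For $i\in X_2$, row $B[i,C_1]$ is a combination of those rows of $B[X_1,C_1]$ that precede $i$. Restricting this relation to the columns $Y_1$ shows that its coefficients form row $i$ of $\Lambda$. Hence $\Lambda$ is strictly lower-triangular, and $B[X_2,C_1]=\Lambda B[X_1,C_1]$. Matrix $\Gamma$ is strictly upper-triangular, since $Y_1$ precedes $C_2$. Both squares vanish, since $X_1\cap X_2$ and $Y_1\cap C_2$ are empty.

In (\ref{e-step}), the right factor adds $B[X_1,Y_1]\Gamma=B[X_1,C_2]$ to block $(X_1,C_2)$ of the direct sum, which restores the rows $X_1$ of $B$. The left factor then restores the rows $X_2$.
\qed
\end{proof}

\begin{lemma}\label{l-strip}
Let $0\le a\le c\le b\le n$.
\begin{enumerate}
\item[(a)] Strip $A_{ab}$ has linearly independent rows and column profile $J_{ab}$. In particular, $|I_{ab}|\le b-a$, and $R_{ab}=A_{ab}[*,J_{ab}]^{-1}$ exists.
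\item[(b)] Lemma~\ref{l-step}, applied to $B=A_{ab}$ and $C_1=C_{ac}$, gives
\[
X_1=I_{ac},\quad Y_1=J_{ac},\quad B[X_1,C_1]=A_{ac},\quad R=R_{ac},\quad B'=A_{cb}.
\]
\item[(c)] Sets $I_{ab}$, $J_{ab}$, $C_{ab}$ have boundary at most $10\alpha$. Moreover, $d(A_{ab})\le50\alpha$ and $d(R_{ab})\le57\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{l-step} to $A$ with $C_1=C_{0a}$, and let $A'$ be the resulting Schur complement. Matrices $A$ and $A[I_a,C_{0a}]\oplus A'$ have the same leading ranks. The profiles of a direct sum are the unions of the profiles of its summands. Hence
\[
\rp(A'[*,C_{ac}])=I_{ac},\qquad\cp(A'[*,C_{ac}])=J_{ac}
\]
for all $c\ge a$. By (\ref{e-strip}), $A_{ab}=A'[I_{ab},C_{ab}]$. Thus $A_{ab}$ is obtained from $A'[*,C_{ab}]$ by deleting exactly the rows that depend on earlier rows. This deletion changes neither of the above profiles for $c\le b$. We have proved (a) and the first four equalities in (b). The last one is the quotient property of Schur complements: eliminating the pivot block on $(I_a,J_a)$, and then the one on $(I_{ac},J_{ac})$, is the same as eliminating the block on $(I_c,J_c)$.

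Since the chains are increasing, $\partial C_{0a}\le\alpha$ and $\partial C_{ab}\le2\alpha$. By Lemma~\ref{l-boundary},
\[
\partial I_a\le5\alpha,\qquad\partial I_{ab}\le10\alpha,\qquad\partial J_a\le6\alpha,\qquad\partial J_{ab}\le7\alpha.
\]
Applying (\ref{e-rules}) to the four submatrices in (\ref{e-strip}), we get $d(A_{ab})\le(13+17+12+8)\alpha$. Finally, $d(R_{ab})\le d(A_{ab})+\partial J_{ab}$.
\qed
\end{proof}

\subsection{Recursive scheme}

A call receives an encoding of a strip $A_{ab}$. It returns the set $J_{ab}$, a compressed encoding of $R_{ab}$, and a Bruhat decomposition $A_{ab}=L_{ab}D_{ab}U_{ab}$.

If $b-a\le\alpha$, the strip has at most $\alpha$ rows and columns. We expand it into a dense matrix, and compute the output, along with $L_{ab}^{-1}$ and $U_{ab}^{-1}$, by dense elimination \cite{Malaschonok,DPS}. Otherwise, let $c=\lfloor(a+b)/2\rfloor$.

\paragraph{1. Partition of the rows}
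Compute $I_{ac}$ as the row profile of $A_{ab}[*,C_{ac}]$; the method is specified in Section~\ref{s-cost}. The other rows form $I_{cb}$.

\paragraph{2. Decomposition of the left strip}
Extract $A_{ac}=A_{ab}[I_{ac},C_{ac}]$, compress its encoding, and make a recursive call. In particular, this gives $J_{ac}$ and $R_{ac}$.

\paragraph{3. Update of the right strip}
Compute encodings of
\begin{gather*}
\Lambda=A_{ab}[I_{cb},J_{ac}]\,R_{ac},\qquad\Gamma=R_{ac}\,A_{ab}[I_{ac},C_{cb}],\\
A_{cb}=A_{ab}[I_{cb},C_{cb}]-\Lambda\,A_{ab}[I_{ac},C_{cb}].
\end{gather*}

\paragraph{4. Decomposition of the right strip}
Compress the encoding of $A_{cb}$, and make a recursive call.

\paragraph{5. Assembly}
Pad $\Lambda,\Gamma$ as in Lemma~\ref{l-step}. Put $J_{ab}=J_{ac}\cup J_{cb}$, $D_{ab}=D_{ac}\oplus D_{cb}$, and
\begin{equation}\label{e-factors}
L_{ab}=(\Id+\Lambda)(L_{ac}\oplus L_{cb}),\qquad U_{ab}=(U_{ac}\oplus U_{cb})(\Id+\Gamma).
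\end{equation}
These two products are not evaluated: we only store the encodings of $\Lambda$ and $\Gamma$. Compute and compress an encoding of
\begin{equation}\label{e-inverse}
R_{ab}=\bigl(\Id-\Gamma[J_{ab},J_{ab}]\bigr)\,(R_{ac}\oplus R_{cb})\,(\Id-\Lambda).
\end{equation}

\paragraph{Summary}
By Lemma~\ref{l-strip}(b), the recursive calls do receive the strips $A_{ac}$ and $A_{cb}$. A direct sum of unit lower- (upper-)triangular matrices is unit lower- (upper-)triangular, even when the index sets interleave. Hence, by (\ref{e-step}), we obtain a Bruhat decomposition of $A_{ab}$. All non-zero rows of $\Gamma$ lie in $J_{ab}$, so we may restrict (\ref{e-step}) to the columns $J_{ab}$ and invert it. This proves (\ref{e-inverse}).

To process the whole matrix, we compute $I_n=\rp(A)$, and call the algorithm on $A_{0n}=A[I_n,*]$. We then apply Lemma~\ref{l-step} to $A$, with $C_1=C_{0n}$ and $R=R_{0n}$. It expresses $A$ as one more factor $\Id+\Lambda$, multiplied by $A_{0n}$ padded with zero rows. Thus $A=LDU$, where $L=(\Id+\Lambda)(L_{0n}\oplus\Id)$, $U=U_{0n}$, and $D$ is $D_{0n}$ padded with zero rows.

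\subsection{Cost analysis}\label{s-cost}

By Lemma~\ref{l-strip}(c), all operators in the recursion have width at most $11\alpha$. By the same lemma and Lemma~\ref{l-arith}(b), the compressed encodings of $A_{ab}$ and $R_{ab}$ have length at most $101\alpha+1$. This bound does not depend on the recursion depth, because it is derived from $A$ itself, and not from the parent strip.

A base call costs $\tO(\alpha^\omega)$. This includes conversion between encodings and dense matrices, which is covered by parts (a) and (b) of Lemma~\ref{l-arith}. There are $O(k/\alpha)$ base calls. Any other call performs a constant number of operations from Lemma~\ref{l-arith} and one row profile computation, on matrices of dimensions at most $b-a$. On each of the $O(\log k)$ levels, the numbers $b-a$ have sum at most $n$. The initial and final steps involve one more row profile and a constant number of operations from Lemma~\ref{l-arith}, in dimension at most $k$.

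The total cost is therefore $\tO(\alpha^{\omega-1}k)$, provided that the following holds.
\begin{quote}
$(*)$\quad Each required row profile, of a matrix $B$ of dimensions at most $k'$ with $k'\ge\alpha$, is found at cost $\tO(\alpha^{\omega-1}k')$.
\end{quote}
Every such $B$ has an encoding of length $O(\alpha)$ and operators $M',N'$ of width $O(\alpha)$. We establish $(*)$ in two stages.

First, suppose that $M=Z$, while $N$ is arbitrary. Then $M'$ is a restriction of $Z$, and $T_{M'}=\Id$. Matrices $B$ and $\hat B=BT_{N'}^{-1}$ have the same column space, and hence the same row profile. We have a generator of $\hat B$, so Lemma~\ref{l-profile} gives $(*)$. This completes the algorithm for $M=Z$. Note that its output includes the column profile $J_{0n}$.

Now let $M$ be arbitrary. Compute an encoding of $B^\top$. Its generator also provides an encoding of the matrix
\[
T_{N'^\top}B^\top\qquad\text{with operators } Z,\ M'^\top.
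\]
By Lemma~\ref{l-arith}(b), this matrix has displacement rank $O(\alpha)$. Its column profile is $\cp(B^\top)=\rp(B)$. Its row operator is $Z$, so we can find this profile by the algorithm of the first stage, with $\alpha$ replaced by a constant multiple. This proves $(*)$ in general.

\begin{proof}[of Theorem~\ref{t-main}]
We encode $A$ by Lemma~\ref{l-arith}(a), which is the only use of products with $A$ and $A^\top$. The above algorithm then costs $\tO(\alpha^{\omega-1}n)$. The stored encodings and dense base factors have total size $O(\alpha n)$ on each recursion level. To multiply by $L^{\pm1}$ or $U^{\pm1}$, we unfold (\ref{e-factors}), using $(\Id+\Lambda)^{-1}=\Id-\Lambda$ and $(\Id+\Gamma)^{-1}=\Id-\Gamma$. By Lemma~\ref{l-arith}(b), one level costs $\tO(\alpha n)$ for a single vector, and $\tO(\alpha^{\omega-1}n)$ for $\alpha$ vectors.
\qed
\end{proof}

\subsection{Consequences}

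\begin{corollary}
Under the assumptions of Theorem~\ref{t-main}, and within its cost, we can compute the rank profile matrix of $A$, all its leading principal minors, and an encoding of $A^{-1}$ if $A$ is non-singular. If $K$ is ordered and $A$ is symmetric, then at most $n$ further sign tests give the inertia of every leading principal submatrix.
\end{corollary}

\begin{proof}
The rank profile matrix is read off $D$, and the inverse is $R_{0n}$. Matrices $A$ and $D$ have the same leading principal minors. The orders of the non-zero ones cut $D$ into diagonal blocks, and these minors are successive products of the determinants of the blocks.

For the inertia, we first note that $D$ is unique. If $LDU=L'D'U'$, then $D$ and $D'$ have the same non-zero positions. Comparing the two sides of $(L'^{-1}L)D=D'(U'U^{-1})$ at these positions gives $D=D'$.

Next, a symmetric $A$ has a Bruhat decomposition with $U=L^\top$ (cf.\ \cite{DP}). Indeed, skip any initial zero rows, and let $(i,j)$ be the first non-zero position of the first non-zero row. Clear the rest of row $i$ by adding multiples of column $j$ to later columns, and do the same symmetrically for column $i$. If $j>i$, then clear the rest of row $j$ and column $j$ by adding multiples of column $i$ and row $i$ to later ones; the entry $(j,j)$ can be cleared since $2\ne0$. Continue with the remaining indices.

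Hence every leading principal submatrix of $A$ is congruent to the corresponding submatrix of $D$. There, a non-zero diagonal entry contributes its sign, and a symmetric pair of non-zero off-diagonal entries contributes one positive and one negative sign.
\qed
\end{proof}

For a BSP algorithm, let $W$ and $H$ be the computation and communication costs, each maximized over the processors and summed over the supersteps. Let $S$ be the number of supersteps.

\begin{corollary}
Let $A$ be as in Theorem~\ref{t-main}, and be given by an encoding of length $O(\alpha)$. On $p\le n/\alpha$ processors, all entries of $L$, $D$ and $U$ can be computed with
\[
W=\tO(\alpha^{\omega-2}n^2/p),\qquad H=O(n^2/p),\qquad S=O(1).
\]
\end{corollary}

\begin{proof}
Every processor reads the encoding, of size $O(\alpha n)=O(n^2/p)$, and runs the sequential algorithm. The algorithm is deterministic, so all processors obtain the same compressed factors. Each processor then computes and outputs its own $O(n/p)$ columns of the factors. It does so by multiplying $L$ and $U$ by $O(n/(\alpha p))$ blocks of $\alpha$ unit vectors, at cost $\tO(\alpha^{\omega-1}n)$ per block.
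\qed
\end{proof}

Here the communication cost is proportional to a processor's share of the output. For constant $\alpha$, so is the computation cost, up to logarithmic factors.

\section{Conclusion}

We have shown that superfast elimination needs neither non-zero leading minors nor randomization. For the operators of Definition~\ref{d-op}, with width and displacement rank at most $\alpha$, an encoded matrix has a compressed Bruhat decomposition that can be computed in $\tO(\alpha^{\omega-1}n)$ operations over any field. The reason is that the sets of pivot rows and columns always have small boundary, even when the pivoted matrix has large displacement rank.

Our analysis concerns exact arithmetic, and says nothing about numerical stability or the growth of coefficients. It does not cover general Jordan operators, which arise for confluent Vandermonde and Cauchy matrices. Finally, our BSP algorithm distributes only the expansion of the factors. It remains open whether the compressed decomposition itself can be computed with linear speedup in a small number of supersteps.

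\end{document}
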